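# Well-posedness and Derivatives of Solution Maps of Infimal Convolution in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what the solution map of an infimal convolution problem can look like when the two functions on $\mathbb R^n$ are only lower semicontinuous. Assume that the problem is approximately well-posed at each point of an open set on which its optimal value is continuous. We prove that, wherever the solution map is differentiable in this set, all eigenvalues of its derivative are real, and that every real matrix with real eigenvalues occurs in this way. With a convex kernel the possible derivatives are exactly the matrices with spectrum in $[0,+\infty[$, and with two convex functions they are those with spectrum in $[0,1]$. We also determine all linear solution maps. For $n=1$ the same assumptions force the solution map to have locally bounded variation, so that the problem is Lipschitz approximately well-posed almost everywhere. This fails for $n\ge 2$.

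**Keywords** Infimal convolution · Well-posedness · Solution map · Metric projection · Real spectrum · Bounded variation

**Mathematics Subject Classification (2020)** 49J52 · 49K40 · 90C31

## 1 Introduction

The infimal convolution problem consists in minimizing $f(x)+g(u-x)$ over $x$, with $u$ as a parameter. Its solution map $S$ is a proximal map when the kernel $g$ is quadratic, and a metric projection when $g$ is a norm and $f$ is an indicator function.

Much of the theory relies on convexity, subadditivity or smoothness of the kernel (see, e.g., [13]). Ivanov and Thibault [10] showed that such assumptions can be replaced by conditions on the behavior of solutions, which they called approximative well-posedness (AWP) and Lipschitz approximative well-posedness (LAWP). In their subdifferential formulas both $f$ and $g$ may be arbitrary lower semicontinuous functions. This raises a question: if nothing more is assumed about $f$ and $g$, does the solution map of a well-posed problem retain any structure? For general parameterized problems it does not, since any continuous map $S$ is obtained by minimizing $|x-S(u)|$.

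The answers known to us concern special data. For the kernel $\frac12|\cdot|^2$, solution maps were characterized as subgradient maps of convex functions by Moreau [12] (nonexpansive ones, for convex $f$) and by Gribonval and Nikolova [8] (for nonconvex $f$). Their derivatives are thus symmetric. If $f$ and $g$ are of class $C^2$ and $f''+g''$ is positive definite at the solution, then $S'=(f''+g'')^{-1}g''$ is symmetric for a suitable scalar product. For strictly convex superlinear costs which, along with their conjugates, are $C^2$ off the origin, optimal transport maps have almost everywhere a diagonalizable approximate differential with nonnegative eigenvalues [2, Theorem 6.2.7]. All these results use a Hessian of the kernel.

We work in $\mathbb R^n$ with lower semicontinuous $f$ and $g$, and assume that on an open set the problem is AWP and its optimal value is continuous. The main result says that $S'(u)$ has real spectrum at every point of this set where it exists (Theorem 3.1). Convexity of $g$ excludes negative eigenvalues, and convexity of $f$ excludes eigenvalues above $1$ (Theorem 3.2). This applies to metric projections in an arbitrary norm (Corollary 3.3). There are no other restrictions on the derivative at a point (Theorem 3.5). In particular, Jordan blocks of every size occur, so no symmetrizing scalar product can account for the main result. Most of these blocks become impossible if $S$ itself is linear (Theorem 4.1). Finally, on the real line $S$ has locally bounded variation, and hence the problem is LAWP almost everywhere (Theorem 5.2).

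The proof of Theorem 3.1 exchanges the summands of finitely many optimal decompositions, as is done with cyclical monotonicity in optimal transport [7]. Repeated exchanges form conservative difference schemes along which the total optimal value does not increase. This resembles the relation between convex entropies and hyperbolicity [6], although our "entropy" is neither convex nor smooth. A nonreal eigenvalue makes one Fourier mode grow under one scheme and decay under another. We join the two schemes in a closed loop, which moves an almost optimal point away from the solution without increasing its excess cost. Well-posedness forbids this.

## 2 Well-posedness on an Open Set

Except in Example 3.1, $X=\mathbb R^n$ with Euclidean norm $|\cdot|$. The functions $f,g:X\to\mathbb R\cup\{+\infty\}$ are always lower semicontinuous, and derivatives are Fréchet derivatives. The indicator function of a set $C$ is $\psi_C$, and $\sigma(A)$ is the set of complex eigenvalues of a real matrix $A$. Consider the problem
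$$\mathcal P_{f,g}:\quad\text{Minimize } f(x)+g(u-x)\text{ over }x\in X,$$
and denote its optimal value by $v(u)=(f\,\square\,g)(u)$. A *solution* at $u$ is a point $x$ with $f(x)+g(u-x)=v(u)\in\mathbb R$.

We recall the definitions of [10]. Suppose that there is a unique solution $\bar x$ at $\bar u$, and put
$$\Delta_{\bar u}(u):=\inf\ \liminf_{k\to\infty}|x_k-\bar x|,$$
where the infimum is over all minimizing sequences $(x_k)$ at $u$. The problem is *AWP* at $\bar u$ if $\Delta_{\bar u}(u)\to0$ as $(u,v(u))\to(\bar u,v(\bar u))$. It is *LAWP* at $\bar u$ if, for some constant $c$,
$$\Delta_{\bar u}(u)\le c\,|u-\bar u|+c\,|v(u)-v(\bar u)|$$
whenever $(u,v(u))$ is close enough to $(\bar u,v(\bar u))$.

We say that $\mathcal P_{f,g}$ is *well-posed on* an open set $\Omega$ if it is AWP at every point of $\Omega$ and $v$ is continuous on $\Omega$. The unique solution at $u$ is denoted by $S(u)$, and $Z(u):=u-S(u)$.

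**Lemma 2.1** *Suppose that $\mathcal P_{f,g}$ has a unique solution at every point of an open set $\Omega$. Then $\Delta_{\bar u}(u)=|S(u)-S(\bar u)|$ for $u,\bar u\in\Omega$. Hence the problem is well-posed on $\Omega$ if and only if $S$ and $v$ are continuous on $\Omega$. In this case $f\circ S$ and $g\circ Z$ are continuous too.*

*Proof* The constant minimizing sequence gives $\Delta_{\bar u}(u)\le|S(u)-S(\bar u)|$. By lower semicontinuity, every cluster point of a minimizing sequence at $u$ equals $S(u)$. Since bounded sequences have cluster points, the reverse inequality follows. Finally, $f\circ S$ and $g\circ Z$ are finite and lower semicontinuous, and their sum $v$ is continuous. So both are continuous. □

*Remark 2.1* If $f$ is bounded below and $g$ is finite, continuous and tends to $+\infty$ at infinity, then unique solvability on $\Omega$ already implies well-posedness on $\Omega$. Indeed, $v$ is upper semicontinuous, so $(S(u_k))$ is bounded when $u_k\to u$ in $\Omega$. Lower semicontinuity then gives $S(u_k)\to S(u)$ and $v(u_k)\to v(u)$.

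*Remark 2.2* The following operations preserve well-posedness. Interchanging $f$ and $g$ replaces $S$ by $Z$. Composing $f$ and $g$ with $L^{-1}$, for an invertible matrix $L$, replaces $S$ by $LSL^{-1}$. Adding problems in independent variables gives the product of their solution maps. Translating $f$ and $g$ reduces any local question to the case $\bar u=0$, $S(0)=0$.

For a problem well-posed on $\Omega$ we define the *excess*
$$\Phi(u,w):=f(S(u)+w)+g(Z(u)-w)-v(u),\qquad u\in\Omega,\ w\in X.$$
It takes values in $[0,+\infty]$, is lower semicontinuous, and vanishes exactly when $w=0$.

The next lemma is a form of Halkin's implicit function theorem [9].

**Lemma 2.2** *Let $F$ be a map between finite-dimensional spaces, continuous near the origin, with $F(0,0)=0$ and $F(y,z)=L_1y+L_2z+o(|y|+|z|)$, where $L_1,L_2$ are linear and $L_2$ is invertible. Then for every small $y$ there is $z(y)$ such that $F(y,z(y))=0$ and $z(y)=-L_2^{-1}L_1y+o(|y|)$.*

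*Proof* For small $y$ the map $z\mapsto z-L_2^{-1}F(y,z)$ sends the closed ball of radius $|y|$ centered at $-L_2^{-1}L_1y$ into a concentric ball of radius $o(|y|)$. Apply Brouwer's theorem. □

The following lemma is our way of using uniqueness. Its proof starts with the classical cone argument for instability in the first approximation.

**Lemma 2.3** *Let $\mathcal P_{f,g}$ be well-posed on $\Omega\ni0$, let $S(0)=0$, and let $A=S'(0)$ exist. Let $B,R$ be real matrices, and let $\Theta$ be a map, not necessarily continuous, from a neighborhood of $(0,0)$ into $\Omega\times X$ such that*
$$\Theta(u,w)=(u+Bw,\,Rw)+o(|u|+|w|),\qquad \Phi(\Theta(u,w))\le\Phi(u,w).\tag{2.1}$$
*If $e\in\mathbb C^n\setminus\{0\}$ satisfies $Ae=\lambda e$, $Be=\beta e$ and $Re=\rho e$ with $\lambda\notin\{0,1\}$, then $|\rho|\le1$.*

*Proof* Suppose that $|\rho|>1$, and put $\Lambda(u,w)=(u+Bw,Rw)$. Write $X\times X=E_+\oplus E_-$, where $E_+$ and $E_-$ are the real spectral subspaces of $\Lambda$ for the eigenvalues of modulus $>1$ and $\le1$, respectively. There are numbers $1<\kappa_-<\kappa_+$ and norms on these subspaces such that
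$$\|\Lambda y\|\ge\kappa_+\|y\|\ \text{ on }E_+,\qquad \|\Lambda y\|\le\kappa_-\|y\|\ \text{ on }E_-.$$
For $y=y_++y_-$ put $\|y\|=\max\{\|y_+\|,\|y_-\|\}$, and let $K=\{y:\|y_-\|\le\|y_+\|\}$. Since $\Lambda$ fixes the vectors $(u,0)$, they belong to $E_-$. Thus $w\ne0$ for every nonzero $(u,w)\in K$.

Put $\varepsilon=(\kappa_+-\kappa_-)/2$, $\kappa=(\kappa_++\kappa_-)/2$ and $c=\|\Lambda\|+\varepsilon$. Choose $r>0$ so that the ball $\|y\|\le r$ lies in $\Omega\times X$ and $\|\Theta(y)-\Lambda y\|\le\varepsilon\|y\|$ at its nonzero points. For $y\in K$ with $0<\|y\|\le r$ we get
$$\|\Theta(y)_-\|\le\kappa\|y\|\le\|\Theta(y)_+\|\le c\|y\|.$$
So the iterates of $y$ stay in $K$ and grow geometrically until they enter the compact set $D=\{y\in K:r/c\le\|y\|\le r\}$. The function $\Phi$ is lower semicontinuous and positive on $D$. Therefore (2.1) gives
$$\Phi(y)\ge\inf_D\Phi>0\qquad\text{for all }y\in K\text{ with }0<\|y\|\le r.\tag{2.2}$$

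We may assume that $\operatorname{Re}e\ne0$. With $\gamma=\beta/(\rho-1)$, the vector $(\gamma e,e)$ is an eigenvector of $\Lambda$ for $\rho$. Its real part $(\xi,\eta)$ is a nonzero element of $E_+$, hence an interior point of $K$. The vectors
$$h=\operatorname{Re}\Big(\big(\gamma+\tfrac1\lambda\big)e\Big),\qquad k=\operatorname{Re}\Big(\big(\gamma-\tfrac1{1-\lambda}\big)e\Big)$$
satisfy $Ah=A\xi+\eta$ and $(I-A)k=(I-A)\xi-\eta$. For small $t>0$ put
$$u_t=S(th)+Z(tk),\qquad w_t=S(th)-S(u_t).$$
Then $(u_t,w_t)=t(\xi,\eta)+o(t)$, so $(u_t,w_t)\in K\setminus\{0\}$ for small $t$. By Lemma 2.1,
$$\Phi(u_t,w_t)=f(S(th))+g(Z(tk))-v(u_t)\longrightarrow0\quad\text{as }t\downarrow0.$$
This contradicts (2.2). □

## 3 Derivatives of the Solution Map

**Theorem 3.1** *Let $\mathcal P_{f,g}$ be well-posed on an open set $\Omega\subset\mathbb R^n$, and let $S$ be differentiable at $\bar u\in\Omega$. Then $\sigma(S'(\bar u))\subset\mathbb R$.*

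*Proof* Let $\bar u=0$, $S(0)=0$ and $A=S'(0)$. Suppose that $A$ has a nonreal eigenvalue. Since $A$ is real, there are $\lambda$ and $e\ne0$ with $Ae=\lambda e$ and $\operatorname{Im}\lambda<0$. We shall construct a map forbidden by Lemma 2.3.

*Step 1. Choice of parameters.* For $\mu,\zeta\in\mathbb C$ put
$$p(\mu,\zeta)=1+\mu(\zeta-1),\qquad q(\mu,\zeta)=1+(1-\mu)(\zeta-1).$$
As $\theta\to0$,
$$|p(\lambda,e^{i\theta})|=1-\theta\operatorname{Im}\lambda+O(\theta^2),\qquad |q(\lambda,e^{i\theta})|=1+\theta\operatorname{Im}\lambda+O(\theta^2).$$
Hence there is an odd prime $N$ such that, with $\omega=\exp(2\pi i/N)$, the numbers $p=p(\lambda,\omega)$ and $q=q(\lambda,\omega)$ satisfy $|p|>1>|q|$. Fix a positive integer $s$, not divisible by $N$, with
$$|\lambda(1-\lambda)|\,|\omega-1|^2\,|p|^{s-1}>2N.\tag{3.1}$$
We claim that every sufficiently large integer $t$ not divisible by $N$ satisfies $|p^sq^t|\le1$ and
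$$p(\mu,\zeta)^s\,q(\mu,\zeta)^t\ne1\qquad\text{whenever }\mu\in\sigma(A),\ \zeta^N=1,\ \zeta\ne1.\tag{3.2}$$
The first assertion is clear. For the second, consider one of the finitely many pairs $(\mu,\zeta)$. If $|q(\mu,\zeta)|\ne1$, equality in (3.2) holds for at most one $t$. If $|q(\mu,\zeta)|=1$, equality requires $|p(\mu,\zeta)|=1$. Two complex numbers of modulus one are determined, up to order, by their sum when that sum is nonzero. Here the sum is $1+\zeta\ne0$, so the two numbers are $1$ and $\zeta$. The product in (3.2) is then $\zeta^s$ or $\zeta^t$, which differs from $1$ because $N$ is prime. The claim is proved, and we fix such a $t$.

*Step 2. Two exchanges.* For $\mathbf u=(u_j)\in\Omega^N$, with indices in $\mathbb Z/N\mathbb Z$, define
$$(P\mathbf u)_j=S(u_{j+1})+Z(u_j),\qquad (Q\mathbf u)_j=S(u_j)+Z(u_{j+1}),\qquad V(\mathbf u)=\sum_jv(u_j).$$
The maps $P,Q$ are continuous, fix the origin, are differentiable there, and preserve the sum of the components. All points below are taken close enough to the origin for the compositions to be defined.

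If $\mathbf b=Q\mathbf a$, then
$$V(\mathbf a)-V(\mathbf b)=\sum_j\big[f(S(a_j))+g(Z(a_{j+1}))-v(b_j)\big]=\sum_j\Phi\big(b_j,\,S(a_j)-S(b_j)\big).\tag{3.3}$$
In particular, $Q$ does not increase $V$.

Let $\mathbf d(w)\in X^N$ have component $w$ at index $-1$, component $-w$ at index $0$, and zeros elsewhere. In the definition of $P\mathbf u$, replace the summands $S(u_0)$ and $Z(u_0)$ by $S(u_0)+w$ and $Z(u_0)-w$. This gives decompositions of the components of $P\mathbf u+\mathbf d(w)$ whose total cost is $V(\mathbf u)+\Phi(u_0,w)$. Hence
$$V(P\mathbf u+\mathbf d(w))\le V(\mathbf u)+\Phi(u_0,w).\tag{3.4}$$
Taking $w=0$ shows that $P$ does not increase $V$.

*Step 3. Closing the loop.* Given small $(u,w)$, we look for $\mathbf u\in X^N$ such that
$$\mathbf u=Q^t\mathbf a,\qquad u_0=u,\qquad\text{where }\ \mathbf a:=P^{s-1}\big(P\mathbf u+\mathbf d(w)\big).\tag{3.5}$$
Let $Y\subset X^N$ be the subspace of families with zero sum. The map
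$$F\big((u,w),\mathbf u\big)=(\mathbf u-Q^t\mathbf a,\ u_0-u)$$
takes values in $Y\times X$, which has the same dimension as $X^N$. Its partial derivative in $\mathbf u$ at the origin is
$$L\mathbf u=\big(\mathbf u-Q'(0)^tP'(0)^s\mathbf u,\ u_0\big).$$
Let $\zeta^N=1$. On the complex families $(\zeta^jc)_j$ with $c\in\mathbb C^n$, the maps $P'(0)$ and $Q'(0)$ act on $c$ by the matrices $p(A,\zeta)$ and $q(A,\zeta)$. By (3.2), the matrix $I-q(A,\zeta)^tp(A,\zeta)^s$ is invertible for $\zeta\ne1$. Thus $L\mathbf u=0$ forces $\mathbf u$ to be a constant family, and then $\mathbf u=0$. So $L$ is invertible.

Lemma 2.2 now gives a solution of (3.5) which differs by $o(|u|+|w|)$ from the solution of the linearized system. For this solution put $\mathbf b=Q\mathbf a$ and
$$\Theta_j(u,w):=\big(b_j,\ S(a_j)-S(b_j)\big).$$
By Step 2, $V(\mathbf a)\le V(\mathbf u)+\Phi(u,w)$ and $V(\mathbf u)=V(Q^{t-1}\mathbf b)\le V(\mathbf b)$. Together with (3.3), this yields
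$$\Phi(\Theta_j(u,w))\le V(\mathbf a)-V(\mathbf b)\le\Phi(u,w)\qquad\text{for every }j.$$
For $w=0$ the linearized system is solved by $\mathbf u=(u,\dots,u)$. Therefore each $\Theta_j$ satisfies (2.1) with some real matrices $B_j,R_j$.

*Step 4. Amplification.* Consider the complexified linearized system with $u=0$ and $w=e$. The map $L$ sends $(\mathbb Ce)^N$ injectively, hence bijectively, to the subspace of its target space formed by the elements with all components in $\mathbb Ce$. So all components of the solution are multiples of $e$. In particular, $B_je=\beta_je$ and $R_je=\rho_je$ for some scalars $\beta_j,\rho_j$.

Identify multiples of $e$ with scalars, and write $\hat c=N^{-1}\sum_jc_j\omega^{-j}$ for a scalar family $(c_j)$. The linearized relations give
$$\hat a=p^s\hat u+p^{s-1}\frac{\omega-1}{N},\qquad \hat u=q^t\hat a,\qquad \hat b=q\hat a,\qquad \hat\rho=\lambda(\hat a-\hat b).$$
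Consequently,
$$\hat\rho=-\frac{\lambda(1-\lambda)(\omega-1)^2\,p^{s-1}}{N(1-p^sq^t)}.$$
Since $|1-p^sq^t|\le2$, inequality (3.1) gives $|\hat\rho|>1$. Hence $|\rho_j|>1$ for some $j$, contrary to Lemma 2.3. □

*Remark 3.1* If $v$ is locally Lipschitz on $\Omega$, then by Lemma 2.1 the problem is LAWP at $\bar u$ exactly when $|S(u)-S(\bar u)|=O(|u-\bar u|)$. By Stepanov's theorem [4, 3.1.9], $S$ is differentiable at almost every such point. So in this case Theorem 3.1 applies at almost every point where the problem is LAWP.

*Remark 3.2* For a nonzero skew-symmetric matrix $W$, the resolvent $(I+W)^{-1}$ is a standard example of a firmly nonexpansive map which is not a proximal map. By Theorem 3.1, no change of kernel makes it the solution map of a well-posed problem, or even the derivative of such a map at a point.

Convexity allows partial exchanges, and these locate the spectrum further.

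**Theorem 3.2** *Under the assumptions of Theorem 3.1, $\sigma(S'(\bar u))\subset[0,+\infty[$ if $g$ is convex, and $\sigma(S'(\bar u))\subset\,]-\infty,1]$ if $f$ is convex.*

*Proof* By Remark 2.2 it suffices to treat convex $g$, with $\bar u=0$ and $S(0)=0$. Suppose that $A=S'(0)$ has an eigenvalue $\lambda<0$. Choose $c>0$ such that $-c\notin\sigma(A)$ and $|\lambda+c|<|\lambda|$, and put $\theta=c/(1+c)$. Given small $(u,w)$, write $a=S(u)+w$ and $b=Z(u)-w$, and consider the equation
$$u-S(u')=(1-\theta)b+\theta Z(u')$$
for $u'$. Its linearization is $(A+cI)(u'-u)=w$. By Lemma 2.2 it has a solution
$$u'=u+(A+cI)^{-1}w+o(|u|+|w|).$$
Since $(u-S(u'))+(u'-a)=b+Z(u')$, we also have $u'-a=\theta b+(1-\theta)Z(u')$. Convexity gives
$$g(u-S(u'))+g(u'-a)\le g(b)+g(Z(u')).$$
Adding $f(S(u'))+f(a)-v(u)-v(u')$ to both sides, we obtain
$$\Phi\big(u,S(u')-S(u)\big)+\Phi\big(u',a-S(u')\big)\le\Phi(u,w).$$
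Thus $\Theta(u,w)=(u,S(u')-S(u))$ satisfies (2.1) with $B=0$ and $R=A(A+cI)^{-1}$. Since $|\lambda/(\lambda+c)|>1$, this contradicts Lemma 2.3. □

**Corollary 3.3** *Let $\mathbb R^n$ carry an arbitrary norm, and let $C$ be a closed set in which every point of an open set $\Omega$ has a unique nearest point. At every point of $\Omega$ where the metric projection onto $C$ is differentiable, its derivative has spectrum in $[0,+\infty[$. If $C$ is convex, the spectrum lies in $[0,1]$.*

*Proof* Apply Remark 2.1 and Theorem 3.2 with $f=\psi_C$ and $g$ equal to the norm. □

For the Euclidean norm this is classical, and the derivative is then symmetric (see Asplund [3] and Fitzpatrick and Phelps [5]). Differentiability of metric projections for $C^2$ norms whose spheres have positive curvature is studied in [1, 11]. Corollary 3.3 requires neither smoothness nor strict convexity of the norm.

We turn to the converse. Let $J$ be the nilpotent Jordan block, $J(z_1,\dots,z_n)=(z_2,\dots,z_n,0)$.

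**Lemma 3.4** *There are nonnegative convex $C^1$ functions $\varphi,\chi$ on $\mathbb R^n$, vanishing at $0$, such that $\varphi$ is strictly convex and superlinear and*
$$\nabla\chi(y)=J\nabla\varphi(y)+o(|\nabla\varphi(y)|)\qquad\text{as }y\to0.$$

*Proof* For a positive odd integer $k$ put
$$\theta_k(a,b)=\int_0^\infty\max\{|a+sb|-s^{k+1},\,0\}\,ds,\qquad a,b\in\mathbb R.$$
The integrand is convex in $(a,b)$ and vanishes for large $s$, locally uniformly in $(a,b)$. At a given $(a,b)$ it is differentiable for all but finitely many $s$. By dominated convergence $\theta_k$ is differentiable, and being convex it is $C^1$. Differentiation under the integral and a change of variable give
$$\partial_1\theta_k(0,\tau^k)=\tau\quad(\tau\in\mathbb R),\qquad \theta_k(r^{k+1}a,r^kb)=r^{k+2}\theta_k(a,b)\quad(r>0).\tag{3.6}$$
Let $k_i=2(n-i)+1$ and
$$\varphi(y)=\sum_{i=1}^n\frac{k_i}{k_i+1}|y_i|^{1+1/k_i},\qquad \chi(y)=\sum_{i=1}^{n-1}\theta_{k_{i+1}}(y_i,y_{i+1}).$$
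For $y\ne0$ write $\nabla\varphi(y)=rz$ with $r>0$ and $|z|=1$, so that $y_i=(rz_i)^{k_i}$. For $i<n$ and $k=k_{i+1}$ we have $k_i=k+2$, and (3.6) gives
$$\partial_1\theta_k(y_i,y_{i+1})=r\,\partial_1\theta_k(rz_i^{k+2},z_{i+1}^k)=rz_{i+1}+o(r),$$
$$\partial_2\theta_k(y_i,y_{i+1})=r^2\,\partial_2\theta_k(rz_i^{k+2},z_{i+1}^k)=O(r^2).$$
These estimates are uniform in $z$, since $\nabla\theta_k$ is uniformly continuous on bounded sets. Hence $\nabla\chi(y)=rJz+o(r)$. □

**Theorem 3.5** *Let $A$ be a real $n\times n$ matrix with $\sigma(A)\subset\mathbb R$. Then there is a problem $\mathcal P_{f,g}$, well-posed on $\mathbb R^n$, with $S'(0)=A$. One can take $g$ convex if $\sigma(A)\subset[0,+\infty[$, $f$ convex if $\sigma(A)\subset\,]-\infty,1]$, and both convex if $\sigma(A)\subset[0,1]$.*

*Proof* By Remark 2.2 it suffices to realize each Jordan block up to similarity. Take $\varphi,\chi$ from Lemma 3.4, let $c\ge0$, and put $\chi_c=c\varphi+\chi$. The functions $\varphi$ and $\varphi+\chi_c$ are $C^1$, strictly convex and superlinear. So their gradients are homeomorphisms of $\mathbb R^n$, and their conjugates are finite and continuous [14, Theorems 26.5 and 26.6]. The homeomorphism
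$$H=\nabla(\varphi+\chi_c)\circ(\nabla\varphi)^{-1}$$
satisfies $H(0)=0$ and $H'(0)=(1+c)I+J$. Hence $H^{-1}$ is differentiable at $0$ with derivative $H'(0)^{-1}$.

Adding the Fenchel–Young inequalities for $\varphi$ and $\chi_c$ at the point $y$ with $\nabla(\varphi+\chi_c)(y)=a+b$, we see that
$$(\varphi+\chi_c)^*(a+b)\le\varphi^*(a)+\chi_c^*(b),\tag{3.7}$$
with equality if and only if $a+b=H(a)$.

For $f=\varphi^*$ and $g=\chi_c^*$, (3.7) gives $v=(\varphi+\chi_c)^*$ and $S=H^{-1}$. This realizes the blocks with eigenvalue $1/(1+c)\in\,]0,1]$, with both functions convex.

For $f=-(\varphi+\chi_c)^*$ and $g(z)=\chi_c^*(-z)$, apply (3.7) with $a=u$ and $b=x-u$. It gives $v=-\varphi^*$ and $S=H$. This realizes the blocks with eigenvalue $1+c\ge1$, with $g$ convex.

Both problems are well-posed on $\mathbb R^n$ by Lemma 2.1. Interchanging $f$ and $g$ gives the eigenvalue $0$ with both functions convex, and the negative eigenvalues with $f$ convex. □

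Uniqueness of solutions cannot be dropped from Theorem 3.1, since for $f=g=0$ every map is a selection of solutions. Finite dimension is also needed, even for convex quadratic functions.

*Example 3.1* On $\ell_2$ let $U$ be the unilateral shift, $D=\operatorname{diag}(2^{-k})$ and $T=\frac12I+\frac14(U+U^*)$, so that $0\le T\le I$. The operator $A=\frac12I+\frac12U+\frac18U^*$ satisfies $DA=TD$. For $f(x)=\langle(I-T)Dx,Dx\rangle$ and $g(z)=\langle TDz,Dz\rangle$,
$$f(x)+g(u-x)=\|D(x-Au)\|^2+\langle(T-T^2)Du,Du\rangle .$$
Thus $v$ is continuous, $S=A$, and the problem is LAWP everywhere. However, the spectrum of the Toeplitz operator $A$ contains the range of its symbol, the ellipse $\{\frac12+\frac12\zeta+\frac18\bar\zeta:|\zeta|=1\}$.

## 4 Linear Solution Maps

When $S$ is linear, the optimality inequality is preserved by averaging over translations. This gives stronger restrictions than those which hold at a single point.

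**Theorem 4.1** *A real $n\times n$ matrix $A$ is the solution map of a problem $\mathcal P_{f,g}$ well-posed on $\mathbb R^n$ if and only if $\sigma(A)\subset\mathbb R$ and every Jordan block of $A$ either has size $1$, or has size $2$ and eigenvalue $0$ or $1$.*

*Proof* On $\mathbb R$, the functions $f(x)=(1-\mu)x^2$ and $g(z)=\mu z^2$ give $S(u)=\mu u$. On $\mathbb R^2$, the functions $f(x)=x_1^2+\psi_{\{0\}}(x_2)$ and $g(z)=2z_1z_2$ give $S(u)=(u_2,0)$. In both cases $v$ is a polynomial. Sufficiency follows from Remark 2.2.

Conversely, let $S=A$. The spectrum is real by Theorem 3.1. Put $C=A(I-A)$. Let $F$ and $G$ be the convolutions of the continuous functions $f\circ A$ and $g\circ(I-A)$ with one smooth, compactly supported probability density, and let $E=F+G$. Convolving $\Phi(\cdot,Ch)$ with the same density gives
$$\Psi(u,h):=F(u+(I-A)h)+G(u-Ah)-E(u)\ge0,$$
with strict inequality when $Ch\ne0$.

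Since $h=0$ minimizes $\Psi(u,\cdot)$, we have $(I-A)^T\nabla F=A^T\nabla G$. Equivalently, $\nabla F=A^T\nabla E$ and $\nabla G=(I-A)^T\nabla E$. Hence
$$\nabla_h\Psi(u,h)=C^T\big[\nabla E(u+(I-A)h)-\nabla E(u-Ah)\big].\tag{4.1}$$
Let $W=\nabla^2E(u)$. The matrix $A^TW=\nabla^2F(u)$ is symmetric, so $A^TW=WA$. By (4.1), the matrix $WC=C^TW=\nabla_h^2\Psi(u,0)$ is symmetric and positive semidefinite.

Suppose that $A$ has a block not allowed by the statement, with eigenvalue $\mu$. Take a Jordan chain, so that $(A-\mu I)e_1=0$ and $(A-\mu I)e_{i+1}=e_i$. Put $(h,k)=(e_1,e_2)$ if $\mu\notin\{0,1\}$, and $(h,k)=(e_2,e_3)$ otherwise. In both cases $h=(A-\mu I)k$, and $Ch$ is a nonzero multiple of $e_1$. Therefore
$$\langle WCh,h\rangle=\langle W(A-\mu I)Ch,k\rangle=0,$$
and so $WCh=0$. This holds at every $u$, which means that $\langle\nabla E(\cdot),Ch\rangle$ is constant. By (4.1) the function $t\mapsto\Psi(u,th)$ is constant. Thus $\Psi(u,h)=0$ although $Ch\ne0$, a contradiction. □

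## 5 Solution Maps on the Real Line

For $n=1$ Theorem 3.1 says nothing, but exchanges now give regularity. If $g$ is finite and convex, then $g(u-x)$ is submodular and $S$ is nondecreasing (see Topkis [15]). In the same way $Z$ is nondecreasing if $f$ is finite and convex. The next lemma shows that, with no convexity assumed, a decrease of $S$ forces $f$ to be convex on the values concerned.

**Lemma 5.1** *Let $\mathcal P_{f,g}$ be well-posed on an open interval $\Omega\subset\mathbb R$. Let $u_1<u_2$ be points of $\Omega$ with $S(u_1)>S(u_2)$. Then $f$ is convex on the interval $S([u_1,u_2])$, and $Z$ is nondecreasing on $[u_1,u_2]$.*

*Proof* For $u,u'\in\Omega$, exchange $Z(u)$ and $Z(u')$ and add the two optimality inequalities. The terms with $g$ cancel, and we get
$$f(S(u))+f(S(u'))\le f(u-Z(u'))+f(u'-Z(u)).\tag{5.1}$$
By uniqueness, the inequality is strict if $Z(u)\ne Z(u')$. The arguments of $f$ have the same sum on both sides.

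We first prove convexity on $[S(u_2),S(u_1)]$, where $f$ is finite by the intermediate value theorem. Let $a<b$ belong to this interval. Choose $t_1<t_2$ in $[u_1,u_2]$ with $S(t_1)=b$, $S(t_2)=a$ and $a<S<b$ on $]t_1,t_2[$. The continuous function $\pi(u)=b+Z(u)$ satisfies $\pi(u)\ge u$ on $[t_1,t_2]$, $\pi(t_1)=t_1$ and $\pi(t_2)>t_2$. Let $t_*\in\,]t_1,t_2[$ be the first point with $\pi(t_*)=t_2$.

The function $S(u)+S(\pi(u))$ is defined and continuous on $[t_1,t_*]$. It equals $2b>a+b$ at $t_1$ and $S(t_*)+a<a+b$ at $t_*$. Hence it equals $a+b$ at some $u\in\,]t_1,t_*[$. For $u'=\pi(u)$, (5.1) becomes
$$f(S(u))+f(a+b-S(u))\le f(a)+f(b),\qquad\text{with }a<S(u)<b.\tag{5.2}$$

Now let $[m-r,m+r]\subset[S(u_2),S(u_1)]$. The set
$$\{\tau\in[0,r]:f(m-\tau)+f(m+\tau)\le f(m-r)+f(m+r)\}$$
is nonempty and compact. By (5.2) its least element cannot be positive. Thus $2f(m)\le f(m-r)+f(m+r)$. Being midpoint convex and lower semicontinuous, $f$ is convex on $[S(u_2),S(u_1)]$.

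Write $S([u_1,u_2])=[m_0,m_1]$. Apply what has been proved to $u_1$ and a point where $S=m_0$, and then to a point where $S=m_1$ and $u_2$. It follows that $f$ is convex on $[m_0,S(u_1)]$ and on $[S(u_2),m_1]$. These intervals overlap in a nondegenerate interval, so $f$ is convex on $[m_0,m_1]$.

Finally, suppose that $u<u'$ in $[u_1,u_2]$ and $Z(u)>Z(u')$. Then both arguments on the right of (5.1) lie between $S(u)$ and $S(u')$. Convexity of $f$ contradicts the strict form of (5.1). □

**Theorem 5.2** *Let $\mathcal P_{f,g}$ be well-posed on an open interval $\Omega\subset\mathbb R$. Then for every $[\alpha,\beta]\subset\Omega$ the total variation of $S$ satisfies*
$$\operatorname{Var}_{[\alpha,\beta]}S\le2(\beta-\alpha)+2\max_{[\alpha,\beta]}S-S(\alpha)-S(\beta).\tag{5.3}$$
*In particular, $\mathcal P_{f,g}$ is LAWP at almost every point of $\Omega$.*

*Proof* Put $M(u)=\max_{[\alpha,u]}S$. We claim that $Z+M$ is nondecreasing on $[\alpha,\beta]$. Let $u<u'$.

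If $S(u')<M(u)$, apply Lemma 5.1 to a point $u_1\in[\alpha,u]$ with $S(u_1)=M(u)$ and to $u_2=u'$. It gives $Z(u)\le Z(u')$, and also $M(u)\le M(u')$.

Otherwise let $t$ be the first point of $[u,u']$ with $S(t)=M(u)$. The previous case and continuity give $Z(u)\le Z(t)$. Hence
$$Z(u)+M(u)\le Z(t)+S(t)=t\le u'\le Z(u')+M(u').$$

This proves the claim. So $S(u)=(u+M(u))-(Z(u)+M(u))$ is a difference of nondecreasing functions, and the sum of their increments is the right side of (5.3). By Lebesgue's theorem $S$ is differentiable almost everywhere. By Lemma 2.1 the problem is LAWP at every point of differentiability. □

By [10, Theorem 4.4], if the problem is LAWP at $u$ and $v$ is lower semicontinuous there, then
$$\partial v(u)=\partial f(S(u))\cap\partial g(Z(u))$$
for both the Fréchet and the proximal subdifferential. Under the assumptions of Theorem 5.2 these equalities therefore hold almost everywhere in $\Omega$.

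*Remark 5.1* The factor $2$ in front of $\beta-\alpha$ in (5.3) cannot be lowered. Let $\gamma$ be an increasing homeomorphism of $\mathbb R$ which fixes $0$ and $1$, is uniformly within $\varepsilon$ of the identity, and has $\gamma'=0$ almost everywhere. Let $\Gamma$ be a primitive of $\gamma$. For $f(x)=x^2/2$ and $g(z)=\Gamma^*(z)-z^2/2$ the problem is well-posed on $\mathbb R$, with $Z=\gamma$. Thus $|S|\le\varepsilon$, while $\operatorname{Var}_{[0,1]}S=2$.

*Example 5.1* In Theorem 5.2 neither $S$ nor $Z$ need be monotone. Let $f'$ be continuous and piecewise linear, with $f'(0)=0$, slope $-1$ on $[1,2]$ and slope $2$ elsewhere, and let $g(z)=f(-z)$. The objective is coercive and has derivative $f'(x)+f'(x-u)$. Since $f'>0$ on $[1,2]$, at a zero of this derivative at most one of $x$ and $x-u$ lies in $[1,2]$. So the derivative is strictly increasing near each of its zeros, and the zero is unique. By Remark 2.1 the problem is well-posed on $\mathbb R$. We have $Z'=-1$ where $S\in\,]1,2[$, and $S'=-1$ where $-Z\in\,]1,2[$, whereas $S'=Z'=\frac12$ near $0$.

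The last example, a variant of [10, Example 4.1], shows that Theorem 5.2 has no analogue in higher dimensions.

*Example 5.2* Let $n\ge2$, and let $\gamma:\mathbb R\to\mathbb R^{n-1}$ be continuous with unbounded difference quotients at every point. Take $f=\psi_{\operatorname{gph}\gamma}$ and $g=\psi_{\{0\}\times\mathbb R^{n-1}}$. Then $v=0$ and $S(u)=(u_1,\gamma(u_1))$. By Lemma 2.1 the problem is well-posed on $\mathbb R^n$ and is LAWP at no point.

## References

1. Abatzoglou, T.: Finite-dimensional Banach spaces with a.e. differentiable metric projection. Proc. Amer. Math. Soc. **78**, 492–496 (1980)
2. Ambrosio, L., Gigli, N., Savaré, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures. Birkhäuser, Basel (2005)
3. Asplund, E.: Differentiability of the metric projection in finite-dimensional Euclidean space. Proc. Amer. Math. Soc. **38**, 218–219 (1973)
4. Federer, H.: Geometric Measure Theory. Springer, New York (1969)
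5. Fitzpatrick, S., Phelps, R.R.: Differentiability of the metric projection in Hilbert space. Trans. Amer. Math. Soc. **270**, 483–501 (1982)
6. Friedrichs, K.O., Lax, P.D.: Systems of conservation equations with a convex extension. Proc. Nat. Acad. Sci. USA **68**, 1686–1688 (1971)
7. Gangbo, W., McCann, R.J.: The geometry of optimal transportation. Acta Math. **177**, 113–161 (1996)
8. Gribonval, R., Nikolova, M.: A characterization of proximity operators. J. Math. Imaging Vision **62**, 773–789 (2020)
9. Halkin, H.: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control **12**, 229–236 (1974)
10. Ivanov, G.E., Thibault, L.: Well-posedness and subdifferentials of optimal value and infimal convolution. Set-Valued Var. Anal. **27**, 841–861 (2019)
11. Kolasiński, S., Santilli, M.: Regularity of the distance function from arbitrary closed sets. Math. Ann. https://doi.org/10.1007/s00208-022-02407-7 (2022)
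12. Moreau, J.-J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France **93**, 273–299 (1965)
13. Nam, N.M., Cuong, D.V.: Generalized differentiation and characterizations for differentiability of infimal convolutions. Set-Valued Var. Anal. **23**, 333–353 (2015)
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. **26**, 305–321 (1978)
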